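# Sharp Period and Horizon Exponents for Limit Cycle Finite Control Set MPC of Contractive Switched Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the period and the prediction horizon must be in finite control set model predictive control (FCS-MPC) with limit cycle stability guarantees. We consider switched affine systems with $n\ge2$ states, modes that contract a common Euclidean norm, and a bounded polytopic constraint set. If some trajectory from the initial state keeps a distance $\delta$ from the constraint boundary, we show that a period and a horizon of order $\delta^{-(n-1)}\log(1/\delta)$ suffice. Moreover, the exponent $n-1$ cannot be lowered. For every $\varepsilon>0$ we construct a fixed stable linear plant with a finite control set, and $\delta$-dependent polytopes with at most $12n$ facets, for which the margin $\delta$ can be kept but every admissible limit cycle has period at least $\delta^{-(n-1-\varepsilon)}$. A second plant needs an equally long horizon to stabilize an equilibrium. For $n\ge3$, FCS-MPC without a terminal set keeps the first plant within its constraints, from the same initial state, with a horizon of order $\log(1/\delta)$.

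## 1 Introduction

Switched affine systems model power converters and other plants whose actuators have finitely many positions. Such a plant can rarely rest at the desired operating point. Many designs therefore aim at practical stability, i.e., convergence to a bounded set [2, 3]. To obtain a predictable steady state, more recent designs stabilize a limit cycle instead [4–6].

Xu and Lazar [1] developed an FCS-MPC scheme that stabilizes a limit cycle under polytopic state constraints. Their guarantees rest on two feasibility hypotheses. A limit cycle of the chosen period $p$ must exist within the constraints [1, Assumption 4], and its terminal tube must be reachable within the horizon $N$. These two numbers determine the cost of the design, which stores $p$ terminal sets and optimizes over input sequences of length $N$. However, [1] bounds neither of them.

For contractive modes, it is known that controlled invariance leads to limit cycles [7] and that the dynamics can be approximated on a uniform grid [8]. If the constraints can be satisfied with a margin $\delta$, such a grid yields a period of order $\delta^{-n}$. We know of no better general bound in terms of the dimension, and of no lower bound. Exponentially long shortest cycles are known for linear constraint loops over the integers [9], where the state is discrete and no contraction is required.

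In this paper we determine the worst-case exponent. For $n\ge2$, contractive modes and bounded polytopic constraints, the contributions are:

*(i)* An upper bound of order $\delta^{-(n-1)}\log(1/\delta)$ on the period and the horizon, with an extra factor $p$ in the horizon if the limit cycle is prescribed (Theorem 7);

*(ii)* Lower bounds $\delta^{-(n-1-\varepsilon)}$ on the period and on the horizon, for stable linear plants that depend only on $n$ and $\varepsilon$ (Theorem 8).

For $n\ge3$ we also show that the long period is a cost of periodicity itself, since a logarithmic horizon suffices to satisfy the same constraints forever (Proposition 14).

**Remark 1.** The lower bound on the period has no counterpart for convex control sets. For a linear plant with a compact convex control set, the time averages of a trajectory with margin $\delta$ accumulate at an equilibrium with margin $\delta$, so $p=1$ suffices.

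**Remark 2.** The upper bound combines the classical closing argument for nearly recurrent orbits [10] with a Whitney decomposition [11]. The lower bound borrows three ideas: encoding a finite control structure in a nonconvex input set [12], comparing clocks that run at different rates [13], and expanding numbers in a rational base [14]. The task here is to make $n-1$ of the $n$ contracting states store a counter at almost full precision, under convex constraints.

Section 2 recalls the design of [1]. Sections 3 and 4 establish the upper and the lower bounds. Section 5 gives an explicit planar example, which settles the case $n=2$, and Section 6 concludes.

**Notation and basic definitions.** $\mathbb I_{[i,j]}$ is the set of integers in $[i,j]$. The norm $\|\cdot\|$ is Euclidean or the induced matrix norm, $\mathcal B(x,r)$ is a closed ball, and $\mathbf e_i$ is a coordinate unit vector.

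## 2 Preliminaries

Consider the switched affine system

$$x(k+1)=A(u(k))x(k)+b(u(k)),\qquad u(k)\in\mathbb U,\tag{1}$$

where $\mathbb U$ is finite. The constraint set $\mathbb X\subset\mathbb R^n$ is a bounded convex polytope of diameter $D$.

**Assumption 3.** There is $\lambda\in(0,1)$ such that $\|A(u)\|\le\lambda$ for all $u\in\mathbb U$.

After a change of coordinates, this covers all Schur stable linear plants and all systems whose state matrices share a strict quadratic Lyapunov function.

**Definition 4.** A trajectory of (1) is *admissible* if $x(k)\in\mathbb X$ for all $k\ge0$. It has *margin* $\delta$ if $\mathcal B(x(k),\delta)\subseteq\mathbb X$ for all $k\ge0$. A *limit cycle* of period $p$ is a $p$-periodic trajectory $(\bar x,\bar u)$. An integer $N\ge1$ is a *feasible horizon* for $x_0$ and this cycle if some admissible trajectory from $x_0$ has $u(k)=\bar u(k)$ for all $k\ge N$.

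The admissible limit cycles are the feasible points of the synthesis problem [1, (7)]. An *invariant tube* [1, Definition 5] consists of sets $\mathcal X_j\subseteq\mathbb X$, indexed modulo $p$, such that $\bar x(j)\in\operatorname{int}\mathcal X_j$ and the input $\bar u(j)$ maps $\mathcal X_j$ into $\mathcal X_{j+1}$. Limit cycle FCS-MPC minimizes a quadratic tracking cost subject to (1) and

$$x_{i|k}\in\mathbb X\quad\forall i\in\mathbb I_{[1,N-1]},\qquad x_{N|k}\in\mathcal X_{k+N}.\tag{2}$$

Let the stage weights be positive definite, with state weight $Q$, and let the terminal weights $P_j\succ0$ satisfy

$$A(\bar u(j))^\top P_{j+1}A(\bar u(j))-P_j+Q\preceq0.$$

Then feasibility at $k=0$ implies feasibility at all times and asymptotic stability of the tracking error [1, Theorem 9 and Lemma 10]. Under Assumption 3 one can take $P_j=\|Q\|(1-\lambda^2)^{-1}I$, so only feasibility is at issue.

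**Lemma 5.** Let Assumption 3 hold and let $x(0)=x_0\in\mathbb X$. If (2) is feasible at $k=0$ for some invariant tube, then $N$ is a feasible horizon. Conversely, if the cycle lies in $\operatorname{int}\mathbb X$ and $N$ is a feasible horizon, then (2) is feasible at $k=0$ for some invariant tube.

**PROOF.** For the first claim, apply $\bar u(k)$ from time $N$ on. For the second, let $\mathcal X_j$ consist of the states in $\mathbb X$ that $\bar u(j),\bar u(j+1),\ldots$ keep in $\mathbb X$. These sets are invariant, and by Assumption 3 each contains a ball around $\bar x(j)$. □

## 3 Upper bounds on the period and the horizon

For $x\in\mathbb X$, let $\Delta(x)$ be the distance from $x$ to the boundary of $\mathbb X$.

**Lemma 6.** Let $n\ge2$ and $\theta\in(0,1)$. The set $\{x\in\mathbb X:\Delta(x)\ge\delta\}$ can be partitioned into at most $C(n,\theta)(D/\delta)^{n-1}$ classes such that $\|x-x'\|\le\theta\Delta(x')$ whenever $x,x'$ lie in the same class.

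**PROOF.** If $\Delta(x)\le r$, then one of the $2n$ points $x\pm\sqrt n\,r\mathbf e_i$ lies outside $\operatorname{int}\mathbb X$, because their convex hull contains $\mathcal B(x,r)$. Integrating along the coordinate directions gives

$$\operatorname{vol}\{x\in\mathbb X:\Delta(x)\le r\}\le2n^{3/2}rD^{n-1}.$$

For $r=\delta,2\delta,4\delta,\ldots$, cut the layer $\{r\le\Delta<2r\}$ by a grid of cubes of diameter $\theta r$. A cube that meets the layer lies in $\{x\in\mathbb X:\Delta(x)\le3r\}$. There are thus $O((D/r)^{n-1})$ such cubes. The sum over $r$ is geometric since $n\ge2$. □

**Theorem 7.** Let $n\ge2$ and let Assumption 3 hold. There is $C=C(n,\lambda)$ such that the following statements hold with $\Gamma:=C(D/\delta)^{n-1}\log(D/\delta)$.

*(i)* If a trajectory from $x_0$ has margin $\delta$, then there is a limit cycle in $\operatorname{int}\mathbb X$ with period $p\le\Gamma$ and a feasible horizon $N\le\Gamma$.

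*(ii)* If a trajectory from $x_0$ has margin $\delta$ and satisfies $x(k)-\bar x(k)\to0$ for a given limit cycle of period $p$, then that cycle has a feasible horizon $N\le p\Gamma$.

**PROOF.** Put $\gamma=\sqrt\lambda$. For a trajectory with margin $\delta$ define

$$r_k:=\inf_{j\ge0}\gamma^{-j}\Delta(x(k+j))=\min\{\Delta(x(k)),\,r_{k+1}/\gamma\}.$$

Then $\delta\le r_k\le D$ and $\lambda r_k\le\gamma r_{k+1}$. Hence $u(k)$ maps $\mathcal B_k:=\mathcal B(x(k),r_k)\subseteq\mathbb X$ into the smaller ball $\mathcal B'_{k+1}$, where $\mathcal B'_k:=\mathcal B(x(k),\gamma r_k)$.

Call $k$ *tight* if $r_k=\Delta(x(k))$. If $k,\ldots,k+j-1$ are not tight, then $D\ge r_k\ge\gamma^{-j}\delta$. So any $g:=1+\lfloor\log(D/\delta)/\log(1/\gamma)\rfloor$ consecutive times include a tight one.

Apply Lemma 6 with $\theta=(1-\gamma)/4$, and let $E$ be the number of classes. If $k,k'$ are tight and $x(k),x(k')$ share a class, then $r_k\le(1+\theta)r_{k'}$. Since $\gamma(1+\theta)+\theta<1$,

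$$\mathcal B'_k\subset\operatorname{int}\mathcal B_{k'}.\tag{3}$$

*(i)* Two tight times $k'<k\le(E+1)g$ share a class. By (3), the inputs $u(k'),\ldots,u(k-1)$ define a contraction of $\mathcal B_{k'}$ into its interior. Its fixed point generates a limit cycle in $\operatorname{int}\mathbb X$ of period $k-k'$. Index this cycle so that $\bar u=u$ on $\mathbb I_{[k',k-1]}$. Applying $u$ before time $k'$ and $\bar u$ afterwards is admissible, so $N=k$ is a feasible horizon.

*(ii)* By continuity, the cycle has margin $\delta$. Switch to $\bar u$ once $\|x(k)-\bar x(k)\|\le\delta/2$. The resulting trajectory has margin $\delta/2$, and we apply the construction above to it. Fix a tight time $T$ after the switch. Label each tight $k\le T$ by the class of $x(k)$ and by $k\bmod p$.

Traverse the input sequence from index $0$. On reaching a tight index, jump to the last tight index not exceeding $T$ that has the same label, and continue from there. By (3), the actual state always lies in the ball $\mathcal B_k$ of the current index.

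No label is reached twice, so index $T$ is reached after $N\le(pE+1)g$ steps. All jumps are multiples of $p$, whence $N\equiv T\pmod p$. The remaining inputs are therefore $\bar u(N),\bar u(N+1),\ldots$, and $\max\{N,1\}$ is a feasible horizon. □

Some stability assumption is needed. For $x(k+1)=2x(k)+u(k)$ with $\mathbb U=\{-1,1\}^n$ and $\mathbb X=[-2,2]^n$, the margin $1$ can be kept, but no invariant tube exists.

## 4 Lower bounds for linear plants

We now consider plants

$$x(k+1)=Ax(k)+u(k),\qquad\|A\|\le\tfrac12,\qquad\mathbb U\subset\mathbb R^n\text{ finite}.\tag{4}$$

**Theorem 8.** Let $n\ge2$ and $\varepsilon>0$. For each of the following statements there is a rational plant (4), depending only on $n$ and $\varepsilon$, such that for every sufficiently small $\delta>0$ the statement holds for some polytope $\mathbb X$ and state $x_0$. The polytopes have at most $12n$ facets and lie in a fixed box.

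*(i)* A trajectory from $x_0$ has margin $\delta$, but every admissible limit cycle has period $p\ge\delta^{-(n-1-\varepsilon)}$.

*(ii)* A trajectory from $x_0$ has margin $\delta$ and converges to a limit cycle of period $1$ and margin $1$. Every feasible horizon for $x_0$ and this cycle satisfies $N\ge\delta^{-(n-1-\varepsilon)}$.

By Lemma 5, statement *(ii)* applies to every invariant tube and every cost function. This section proves the theorem for $n\ge3$, and Section 5 treats $n=2$.

### 4.1 Encoding of guarded systems

**Definition 9.** A *guarded system* consists of a matrix $A$ and a finite directed multigraph. Each edge $e$ has an offset $d_e\in\mathbb R^n$, and each node $v$ has at most one guard $g_v^\top z\le\theta_v$. A *run* is a walk with nodes $v_k$ and edges $e_k$, together with states $z(k+1)=Az(k)+d_{e_k}$, such that $z(k)$ satisfies the guard of $v_k$.

Let $\|A\|\le1/2$ and $\rho\ge2\max_e\|d_e\|$. Then $\|z(k)\|\le\rho$ on every periodic run, and on every run with $\|z(0)\|\le\rho$.

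Suppose that a vector $a$ with $\|a\|\le1$, a number $\kappa$ and points $c_v$ satisfy, for all nodes $v\ne v'$,

$$|a^\top c_v|\le\kappa-\rho-1,\tag{5a}$$

$$|a^\top A(c_v-c_{v'})|\ge10\kappa,\tag{5b}$$

$$g_v^\top(c_{v'}-c_v)\le\theta_v-(\rho+1)\|g_v\|\quad\text{if }v\text{ is guarded}.\tag{5c}$$

Let $\mathbb U$ consist of the vectors $u_e=c_{v'}-Ac_v+d_e$, one for each edge $e$ from $v$ to $v'$. Let $\mathbb X$ be the intersection of

- the slab $|a^\top x|\le\kappa$,
- the half-spaces $g_v^\top(x-c_v)\le\theta_v$,
- a box that contains all balls $\mathcal B(c_v,\rho+1)$.

**Lemma 10.** Suppose in addition that $A^2=\alpha_1A+\alpha_0I$ with $|\alpha_0|,|\alpha_1|\le1$.

*(i)* If a run has $\|z(0)\|\le\rho$ and keeps a distance $\delta\le1$ from the boundary of the current guard, then $x(k)=c_{v_k}+z(k)$ is a trajectory of (4) with margin $\delta$.

*(ii)* Every admissible limit cycle has this form for a run of the same period. Every finite or infinite admissible trajectory from $c_v+z$ with $\|z\|\le\rho$ has this form for a run from $(v,z)$.

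**PROOF.** By (5a) and (5c), the only constraint that can cut $\mathcal B(c_v,\rho+1)$ is the guard of $v$. This gives *(i)*.

For *(ii)*, label each input by an edge $e_k$ that generates it, periodically in the case of a cycle. Let $e_k$ lead from $v_k$ to $v_k'$, and put $z(k)=x(k)-c_{v_k}$. Then

$$x(k+1)=c_{v_k'}+Az(k)+d_{e_k}.$$

The slab constraint at times $k$ and $k+1$ gives $|a^\top z(k)|\le2\kappa$ and $|a^\top Az(k)|\le3\kappa$. Hence $|a^\top A^2z(k)|\le5\kappa$. Applying $a^\top A$ to

$$c_{v_k'}-c_{v_{k+1}}=z(k+1)-Az(k)-d_{e_k}$$

gives a number of modulus at most $9\kappa$. By (5b), $v_k'=v_{k+1}$. So the edges form a walk, and the guards hold because $x(k)\in\mathbb X$. If $x(0)=c_v+z$, then $|a^\top A(c_v-c_{v_0})|\le4\kappa$, so $v_0=v$. □

For invertible $A$, several inequalities $g_j^\top z\le\theta_j$, $j=0,1,\ldots$, can be imposed on one state. Join consecutive nodes by edges with zero offset, and give node $j$ the guard $g_j^\top A^{-j}z\le\theta_j$. We call such a path a *test*. It is passed exactly when the state at its first node satisfies all the inequalities.

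The next lemma lets a slowly decaying state be written quickly.

**Lemma 11.** Let $q\ge8$ be a multiple of $4$ and let $\mu=1/2-1/q$. Every $\xi\in q^{-h}\mathbb Z$ with $|\xi|\le1$ equals $\sum_{l=0}^ht_l\mu^l$ for some digits $t_l\in\mathbb I_{[-q,q]}$.

**PROOF.** The integer $q\mu$ is coprime to $q$. So there is $t_h\in\mathbb I_{[0,q-1]}$ with $\xi-t_h\mu^h\in q^{-(h-1)}\mathbb Z$. Choose $t_{h-1},\ldots,t_1$ in the same way. The remainder $t_0$ is an integer, and it lies in $[-q,1]$ because $\mu<1/2$. □

### 4.2 Construction of the counters

Let $n\ge3$ and $m=n-1$, and write $z=(z_0,\ldots,z_m)$. Let $i^+$ be the cyclic successor of $i$ in $\mathbb I_{[1,m]}$. Fix an integer $\ell\ge2$ and a multiple $B\ge100n$ of $n!$, and put

$$q=B^\ell,\qquad\mu=\frac12-\frac1q,\qquad A=\operatorname{diag}(1/B,\mu,\ldots,\mu),\qquad\beta_i=i+\frac1{B-1}.$$

The guards, but not the edges, depend on a large integer $h$ through

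$$J=(\ell-1)h-4,\qquad\tau=mJ+(m-1)(h+8)+5,$$

$$\eta=B^{-J},\qquad\sigma=B^{-h-3},\qquad s=\sigma\mu^\tau.$$

Each of $z_1,\ldots,z_m$ stores a counter. In turn, each counter is read into $z_0$, which rounds and increments it, and is then written back. The graph is a cycle of $m$ *stages*, and one passage through stages $1,\ldots,m$ is a *round*. Stage $i$ has four parts.

1. A node $W_i$ with guard $2z_i+z_{i^+}\ge s$. Its loops have offsets $t\mathbf e_0$, $t\in\mathbb I_{[0,B-1]}$. Its edges to $T_i$ have offsets $(B+t)\mathbf e_0$, $t\in\mathbb I_{[0,m]}$.
2. A two-node test $T_i$ for $|z_i-s(z_0-\eta)|\le s\eta/5$. Its edges to $F_i$ have offsets $-\omega\beta_iB^{-2}\mathbf e_0$, $\omega\in\{0,1\}$. The choice $\omega=1$ is called a *wrap*.
3. A node $F_i$ with guard $z_0+z_{i^+}\ge s$. Its loops, and also its edges to $S_i$, have offsets $t\mathbf e_i$, $t\in\mathbb I_{[-q,q]}$.
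4. A four-node test $S_i$, first for $|z_i-z_0|\le\sigma\eta/5$ and then for $\sigma B\le z_i+z_0\le3\sigma B$. One edge with zero offset leads to $W_{i^+}$.

A stage with $j$ loops at $W_i$ and $j'$ loops at $F_i$ lasts $j+j'+8$ steps. The initial node is $W_1$, and the initial state $z^\circ$ is

$$z^\circ_0=0,\qquad z^\circ_i=sB\mu^{-k_i},\qquad k_i=(i-1)(J+h+8)+J+1.$$

Since $k_i\le\tau$, we have $\|z^\circ\|\le1$. Finally, define

$$M_i=iB^J+B^{J-1}+\cdots+B+1,\qquad M=\prod_{i=1}^mM_i\ge B^{mJ}.$$

Then $\beta_i/\eta=M_i+1/(B-1)$. The $M_i$ are pairwise coprime, because $M_i\equiv1\pmod B$ and every prime factor of $M_i-M_{i'}=(i-i')B^J$ divides $B$.

In a stage $i$, let $Y$ be the value of $z_0$ on entering $T_i$, and put $\widetilde Y=Y-\omega\beta_i$. The superscript $+$ on such quantities refers to stage $i$ of the next round.

**Lemma 12.** Let $h$ be large. Consider a periodic run, or a finite or infinite run from $(W_1,z^\circ)$. Every completed stage $i$ has $j=J$ and $j'=h$, and has an integer *count* $\nu\in[0,nB^J)$ such that

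$$|Y-B-\nu\eta|\le\frac\eta{100},\qquad|\widetilde Y-B-(\nu-\omega M_i)\eta|\le\frac\eta{100}.\tag{6}$$

Successive counts satisfy

$$\nu^+=\nu+1-\omega M_i.\tag{7}$$

For runs from $(W_1,z^\circ)$, all counts in the first round equal $1$.

**PROOF.** The quantity guarded at $W_i$ or $F_i$ involves only coordinates that are not being written. After $j$ loops its modulus is at most $3\rho2^{-j}$. Hence

$$\text{no run makes more than }\log_2(3\rho/s)\text{ consecutive loops.}\tag{8}$$

In particular, one period of a periodic run consists of $R\ge1$ rounds.

The bound $|z_0|\le2B$ is invariant and holds on periodic runs. Let $r$ be the value of $z_0$ on entering $W_i$. Either $r=0$ or four edges with zero offset precede this entry, so $|r|\le2B^{-3}$. The digits written at $W_i$ give

$$Y=B+\nu B^{-j}+rB^{-j-1},\qquad\nu\in\mathbb I_{[0,nB^j-1]}.\tag{9}$$

Thus $Y,\widetilde Y\in[0.98B,1.02B]$.

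On entering $S_i$ we have $z_0=\widetilde YB^{-j'-3}$. This test forces $z_0\in[0.49\sigma B,1.51\sigma B]$, so $j'=h$. At that moment

$$|z_i/\sigma-\widetilde Y|\le\eta/5,\tag{10}$$

and the following stage starts with $r=\sigma B^{-4}\widetilde Y$.

Suppose that $T_i$ is next entered $\tau'$ steps later. In between, $z_i$ is only multiplied by $\mu^{\tau'}$. So $T_i$ compares $Y^+-\eta$ with $\mu^{\tau'-\tau}$ times a number within $\eta/5$ of $\widetilde Y$. As $\mu<1/2$, the ranges of $Y^+$ and $\widetilde Y$ force $\tau'=\tau$. Consequently

$$|Y^+-\widetilde Y-\eta|\le2\eta/5.\tag{11}$$

By the definition of $\tau$, the values of $j$ in the $m$ stages that follow any stage sum to $mJ$.

For a run from $(W_1,z^\circ)$, the same comparison shows that $T_i$ is first entered at time $k_i$, with $|Y-B-\eta|\le\eta/5$. Hence $j=J$ and $\nu=1$ throughout the first round, and $j=J$ in later stages by induction.

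For a periodic run, the sum condition shows that $j$ depends only on $i$. Summing (11) over one period shows that stage $i$ wraps at most $2\eta R$ times. For large $h$ we have $2m\eta<1/3$, so some three consecutive rounds contain no wrap. Compare stage $i$ in the last two of them. By (11), applied to the preceding stage, $|r^+-r|\le2\eta B^{-4}$. Then (9) and (11) give

$$\eta/2<(\nu^+-\nu)B^{-j}<3\eta/2.$$

Therefore $j\ge J$ in every stage, and the sum condition yields $j=J$.

In both cases, (6) now follows from (9) and $B\ge300$. By (6) and (11), the integer $\nu^+-\nu-1+\omega M_i$ has modulus less than $1$. This proves (7). □

**Lemma 13.** For large $h$ there is an infinite run from $(W_1,z^\circ)$ that satisfies every guard with slack at least $s\eta/10$.

**PROOF.** Use the following *nominal rule*. Take $j=J$ and $j'=h$. Write the count $1$ in the first round and the count (7) afterwards. Wrap exactly when $\nu\ge M_i$, which keeps the counts in $[0,nB^J)$. Choose the $h+1$ digits at $F_i$ so that, on entering $S_i$,

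$$|z_i-z_0|\le q^{-h}=\sigma\eta/B.\tag{12}$$

Lemma 11 allows this, since the target $\sigma\widetilde Y$ and the old value of $z_i$ are both smaller than $1/4$.

By (6) and (12), the left side of the inequality in $T_i$ is at most $3s\eta/100$. The test $S_i$ has slack at least $\sigma\eta/10$. At $W_i$ and $F_i$, each guarded coordinate other than $z_0$ is waiting to be read and is at least $sB$. Also $z_0>0$ at $F_i$. So these guards have slack at least $s$. □

### 4.3 Proof of Theorem 8 for $n\ge3$

For statement *(i)* we use the graph above. For statement *(ii)* we add an exit. Let $z^*$ be the state of the nominal run after $M-1$ rounds. From the last node of $S_m$, an edge with zero offset leads to a $2n$-node test for

$$\|G(z-z^*)\|_\infty\le s\eta/10.\tag{13}$$

Here $G$ is a fixed rational matrix close to $2I$, so that $\|Gz\|_\infty\ge\|z\|_\infty$. A further edge with zero offset leads to an unguarded node $H$. The only edge leaving $H$ is a loop with zero offset.

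*Placement of the nodes.* As $h\to\infty$, all thresholds $\theta_v$ tend to $0$ and each normal $g_v$ tends to a nonzero vector $\bar g_v$. These limits are:

- $-(2\mathbf e_i+\mathbf e_{i^+})$ at $W_i$, and $-(\mathbf e_0+\mathbf e_{i^+})$ at $F_i$;
- a positive and a negative multiple of $\mathbf e_i$ in $T_i$;
- one vector in each open quadrant of the $(z_0,z_i)$-plane in $S_i$, none parallel to $\mathbf e_0+\mathbf e_i$.

No two of them are positive multiples of each other. A generic choice of $G$ preserves this property when the normals of (13) are added.

Since $n\ge3$, there is a rational $a$ with $\|a\|\le1$ and $a_0\ne0$ that lies in no subspace spanned by two of the vectors $\mathbf e_0,\bar g_v$. Let $c_v$ be the normalized orthogonal projection of $\bar g_v$ onto $a^\perp$, and let $c_H=0$. By the choice of $a$, these unit vectors are well defined and distinct. Hence $\bar g_v^\top(c_{v'}-c_v)<0$ for $v'\ne v$.

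Perturb the points within $a^\perp$, preserving these inequalities, so that they become rational and have distinct zeroth coordinates. On $a^\perp$ we have $a^\top Ac=(1/B-\mu)a_0c_0$. Put $\kappa=\rho+1$ and multiply all points by a large fixed integer. Then (5) holds for all large $h$.

The matrix $A$ has only two distinct eigenvalues, both in $(0,1/2)$, so Lemma 10 applies. The resulting plant does not depend on $h$. The polytope has at most $8m+2n+2+2n\le12n$ facets. Put $x_0=c_{W_1}+z^\circ$.

*Margin.* The normals are bounded uniformly in $h$. By Lemmas 10 and 13, a trajectory from $x_0$ has margin $\delta_h:=cs\eta$ for a fixed $c>0$. In case *(ii)*, the nominal run takes the exit after $M-1$ rounds. The trajectory then converges to the equilibrium $c_H$, which has margin $1$.

*Period.* In case *(i)*, an admissible limit cycle gives a periodic run with $R$ rounds per period, where $1\le R\le p$. Summing (7) shows that every $M_i$ divides $R$. Hence $p\ge M$.

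*Horizon.* In case *(ii)*, a feasible horizon $N$ gives a run that is at $H$ at time $N$. Suppose that it exits after $R$ rounds. By (6) and (10), on entering (13),

$$\left|\mu^{k_i}z_i/s-B-(\nu-\omega M_i)\eta\right|\le0.21\eta,$$

where $\nu$ and $\omega$ belong to the last stage $i$. The same estimate holds for $z^*$. So (13) forces the integers $\nu-\omega M_i$ of the two runs to agree. By (7), they are congruent modulo $M_i$ to $R$ and to $M-1$, respectively. Thus $R\ge M-1$, and so $N\ge M$.

*Exponent.* Since $\mu\ge1/3$,

$$\log M\ge m(\ell-1)h\log B-O(1),\qquad\log(1/\delta_h)\le\ell h(\log B+m\log3)+O(1).$$

Choose $\ell$ and $B$ at the outset so that

$$m\left(1-\frac1\ell\right)\frac{\log B}{\log B+m\log3}>m-\varepsilon.$$

Given a small $\delta$, take the largest $h$ with $\delta_h\ge\delta$. The sequence $\delta_h$ is geometric, so $\delta_h=O(\delta)$. Hence $M\ge\delta^{-(m-\varepsilon)}$ for all sufficiently small $\delta$. □

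The polytope in *(i)* is described by $O(\log(1/\delta))$ bits. Thus the shortest period can be exponential in the description length of the constraints.

### 4.4 Comparison with standard FCS-MPC

**Proposition 14.** Let $n\ge3$, and take the plant, polytope and initial state constructed for Theorem 8*(i)*. There is $C$, independent of $\delta$, with the following property. FCS-MPC with any cost, any horizon $N\ge C\log(1/\delta)$, and only the state constraints $x_{i|k}\in\mathbb X$, $i\in\mathbb I_{[1,N]}$, is feasible at all times.

**PROOF.** Feasibility at $k=0$ follows from Lemma 13. Suppose that the problem is feasible at time $k$. By Lemma 10, the past inputs and the predicted inputs form a run from $(W_1,z^\circ)$. By (8), each stage lasts $O(\log(1/\delta))$ steps. For large $C$, the prediction therefore completes the current stage and $2m$ further stages.

Keep the current stage. In the next $m$ stages keep $\nu$ and $\omega$, but choose the digits at $F_i$ to satisfy (12). This changes neither $z_0$ nor the values of $z_i$ that the tests $T_i$ read in these stages, so those tests are still passed. The other guards hold as in Lemma 13.

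The counts (7) required in the following $m$ stages are those of the prediction, so they lie in $[0,nB^J)$. From there the nominal rule continues forever. This infinite run retains the applied input $u(k)$, which proves feasibility at time $k+1$. □

## 5 Illustrative example

The following planar plant completes the proof of Theorem 8. Take $q$ and $\mu$ as in Lemma 11, and put

$$A=\mu\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K=100q,\qquad\rho=3K,\qquad L=150\rho.$$

The guards depend on $h$ through $s=\mu^{2h+3}$ and $\eta=4q^{-2h}$. In the table, $t\in\mathbb I_{[-q,q]}$ and $\omega\in\{0,1\}$. The node $H$ and the edges into it are present only for statement *(ii)*.

| Node | $c_v$ | Guard | Outgoing edges and offsets |
|---|---|---|---|
| $V$ | $(0,L)$ | none | to $V'$: $t\mathbf e_2$; to $T$: $(K+t)\mathbf e_2$ |
| $V'$ | $(-3\rho,2L)$ | $z_1\ge s$ | to $V$: $t\mathbf e_1$ |
| $T$ | $(3\rho,3L)$ | $z_1-sz_2\le3s\eta/2$ | to $T'$: $0$ |
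| $T'$ | $(0,0)$ | $sz_1-z_2\le-\mu s\eta/2$ | to $V$: $\omega\mu^2\mathbf e_2$; to $H$: $0$ |
| $H$ | $(0,4L)$ | $z_2\le\mu^2(K-\frac12)$ | to $H$: $0$ |

With $a=\mathbf e_1$ and $\kappa=5\rho$, conditions (5) hold for large $h$. Also $A^2=\mu^2I$, so Lemma 10 applies. Write $z=(\zeta,Y)$ at node $T$, and start there with $Y=K$ and $\zeta=s(K+\eta)$.

*All runs.* Consider a periodic run or a run from this initial state. The guards of $T$ and $T'$ together state that

$$\eta/2\le\zeta/s-Y\le3\eta/2.\tag{14}$$

Since $|Y|\le\rho$, this gives $|\zeta|\le1$ for large $h$. No run stays in the loop $V\to V'\to V$ forever, because $z_1$ at $V'$ shrinks by the factor $\mu^2$ in each loop. If $j$ loops separate two visits to $T$, then

$$\zeta^+=\mu^{2j+3}(Y+\omega),\qquad Y^+=K+\mu^{2j+3}\zeta+\sum_{l=0}^{2j}t_l\mu^l.$$

So $Y$ and $Y+\omega$ always lie in $[0.97K,1.03K]$. Then (14) forces $j=h$ and

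$$\eta/2\le Y+\omega-Y^+\le3\eta/2.\tag{15}$$

Sum (15) over the $R$ visits to $T$ in one period. The sum of the $\omega$ is a positive integer not exceeding $3\eta R/2$, so $p\ge2/(3\eta)$. Entering $H$ requires $Y\le K-1/2$, so every feasible horizon satisfies $N\ge1/(3\eta)$.

*A run with margin.* Take $j=h$, and take $\omega=1$ exactly when $Y\le K-3/4$. In case *(ii)*, go to $H$ at the first such moment instead. Then $|Y-K|\le0.8$ throughout, and Lemma 11 lets us choose $Y^+$ within $\eta/4$ of $Y+\omega-\eta$. This run satisfies every guard with slack at least $\mu s\eta/4$, and all normals have length at most $2$. The corresponding trajectory has margin

$$\delta_h=s\eta/24=(\mu^3/6)(\mu/q)^{2h}.$$

Both lower bounds are at least $q^{2h}/12$. This is a constant times $\delta_h^{-\chi}$, where

$$\chi=\frac{\log q}{\log(q/\mu)}.$$

Since $\chi\to1$ as $q\to\infty$, choosing $h$ as in Section 4.3 proves Theorem 8 for $n=2$. □

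For $q=8$, the plant for statement *(i)* has 54 inputs and already gives $\chi>2/3$.

## 6 Conclusions

For contractive switched affine systems with $n\ge2$ states and bounded polytopic constraints, a constraint margin $\delta$ implies the feasibility hypotheses of limit cycle FCS-MPC for a suitable cycle. The worst-case exponent of $1/\delta$ is $n-1$ for both the period and the horizon. It is approached by fixed stable linear plants, and no choice of invariant tube or cost function lowers it.

The bounds leave a gap between $\delta^{-(n-1-\varepsilon)}$ and $\delta^{-(n-1)}\log(1/\delta)$. The control sets in the lower bounds are large and grow as $\varepsilon\to0$, so the exponent for a single binary switch remains open. The upper bound does not cover noncontractive modes, such as those in the two benchmarks of [1].

## References

[1] D. Xu, M. Lazar, Finite control set model predictive control with limit cycle stability guarantees, arXiv:2407.07615 (2024).

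[2] R. P. Aguilera, D. E. Quevedo, Stability analysis of quadratic MPC with a discrete input alphabet, IEEE Trans. Autom. Control 58 (2013).

[3] G. S. Deaecto, J. C. Geromel, Stability analysis and control design of discrete-time switched affine systems, IEEE Trans. Autom. Control 62 (2017).

[4] L. N. Egidio, H. R. Daiha, G. S. Deaecto, Global asymptotic stability of limit cycle and $H_2/H_\infty$ performance of discrete-time switched affine systems, Automatica 116 (2020).

[5] M. Serieye, C. Albea, A. Seuret, M. Jungers, Attractors and limit cycles of discrete-time switching affine systems: nominal and uncertain cases, Automatica 149 (2023).

[6] D. Xu, S. Damsma, M. Lazar, On the steady-state behavior of finite-control-set MPC with an application to high-precision power amplifiers, arXiv:2205.15668 (2022).

[7] L. Fribourg, U. Kühne, R. Soulat, Finite controlled invariants for sampled switched systems, Formal Methods Syst. Des. 45 (2014).

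[8] A. Girard, G. Pola, P. Tabuada, Approximately bisimilar symbolic models for incrementally stable switched systems, IEEE Trans. Autom. Control 55 (2010).

[9] The arithmetic of nontermination in linear constraint loops, arXiv:2612.23692 (2026), Section 8.3.

[10] A. Katok, B. Hasselblatt, Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press, 1995.

[11] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[12] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems, Proc. HSCC (2019).

[13] R. Alur et al., The algorithmic analysis of hybrid systems, Theoret. Comput. Sci. 138 (1995).

[14] S. Akiyama, C. Frougny, J. Sakarovitch, Powers of rationals modulo 1 and rational base number systems, Israel J. Math. 168 (2008).
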